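\documentclass[onecolumn,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\N}{\mathcal N}
\newcommand{\W}{\mathcal W}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tg}{\tau_{\rm global}}

\begin{document}

\title{Timescales determine the correlation length in stable excitatory networks on a lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Spatial and temporal correlations in a neural network come from the same dynamics, but the relation between them is usually derived by linearization. We prove an exact relation for nonlinear networks of binary units on $\Z^d$. We assume that the network is connected, that its interactions are excitatory, translation invariant and of finite range, that its transition rates are positive, and that it forgets its initial state exponentially fast. Weak coupling, symmetric connections and detailed balance are not required. Each long-wavelength mode has a timescale $\tau(k)$, and the analytic continuation of $1/\tau(k)$ fixes the decay of correlations in every direction of space-time. We obtain one asymptotic formula, with relative error tending to zero, that covers all these directions. At equal times it gives the Ornstein--Zernike law for these generally nonequilibrium steady states, with the correlation length set by the imaginary solutions of $1/\tau(k)+1/\tau(-k)=0$. For symmetric connectivity, the timescale of cross-correlations grows linearly with distance. For the nonlinear model of Shi, Zeraati, Levina and Engel, when input promotes activation at least as strongly as it suppresses inactivation, we prove stability at every coupling strength and show that external input strictly shortens both the global timescale and the correlation length.
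\end{abstract}

\maketitle

\section{Introduction}

Spontaneous cortical activity is correlated over distance and over time. Equal-time correlations weaken as neurons lie farther apart \cite{SmithKohn}, and autocorrelations decay at rates that differ between areas \cite{Murray}. In visual cortex, timescales change with attention and reflect the spatial arrangement of connections \cite{Zeraati2023}. Since one dynamics produces both kinds of correlation, they should be related. A relation that does not involve microscopic parameters would be especially useful, because those parameters are rarely known.

Shi, Zeraati, Levina and Engel \cite{Shi} studied this question for binary units on rings and square lattices. After linearizing the transition rates, they found a timescale for each spatial Fourier mode and showed that the mixture of timescales in a cross-correlation depends on distance. For nonlinear rates they used a mean-field approximation to predict the effect of external input. The linearized network is a noisy voter model \cite{Granovsky}, whose moment equations close. In a nonlinear network the equations do not close, and the Fourier modes interact. A recent review accordingly describes timescales in nonlinear networks as defined only relative to a linearized state \cite{Review}.

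Rigorous theory has treated space and time mostly separately. In space, the expected behavior is the Ornstein--Zernike law $|x|^{-(d-1)/2}e^{-|x|/\xi}$. It has been proved without perturbation theory for the Ising model above the critical temperature \cite{CIV} and in a field \cite{Ott}, and for random-cluster models with exponential decay \cite{CIV2}. These proofs start from explicit equilibrium weights. A neural network generally violates detailed balance, and its stationary distribution is unknown. In time, an isolated branch of slow modes was constructed by weak-coupling expansions \cite{MalyshevMinlos,Minlos}. Beyond weak coupling, there are exponential bounds on relaxation \cite{Holley,MO,Crawford} and limit theorems for subcritical contact-type processes conditioned to survive \cite{FKM,SturmSwart,Andjel}. These results do not give the sharp spatial decay in a strongly coupled nonlinear steady state out of equilibrium, or the joint decay in space and time.

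We determine both for every connected, translation-invariant, finite-range excitatory network of binary units on $\Z^d$ that has positive rates and forgets its initial state exponentially fast. The decay rates of long-wavelength modes extend analytically to a convex function $\Lambda$ on $\R^d$ (Theorem~\ref{t:modes}). Our main result, Theorem~\ref{t:main}, gives the correlation at any large space-time separation in terms of $\Lambda$ and a positive amplitude. It implies the Ornstein--Zernike law and identifies the correlation length. In one dimension, for example, $\xi$ is the unique positive solution of
\begin{equation}
 \frac1{\tau(i/\xi)}+\frac1{\tau(-i/\xi)}=0 . \label{law}
\end{equation}
Neither the activation function nor the connection strengths appear in this equation. For the nonlinear model of Ref.~\cite{Shi} with $\beta_1'\ge\beta_2'$, we verify the assumptions at all coupling strengths and prove that input accelerates the decay of correlations in every space-time direction (Theorem~\ref{t:input}).

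The proof follows the state of a unit backward in time as a Boolean function of earlier states. This is Gray's dual process \cite{Gray}. The variables on which the function depends form the update support of Lubetzky and Sly, who described a long history as a strand with short-lived side branches \cite{LS}. We show that such a history returns quickly to a single unit, even when it is forced to travel in space. For this we combine a second-moment bound with a drift argument of the kind used for Markov chains \cite{MeynTweedie}. Renewal theory, as in Refs.~\cite{NeyNummelin,CIV2}, then produces $\Lambda$. Finally, the standard semigroup formula for covariances expresses a correlation through two independent histories. No description of the steady state is needed.

Section~II defines the networks and Sec.~III states the results on correlations. Sections~IV and V prove them, with two technical steps left to the appendices. Section~VI treats external input.

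\section{Network models}

\subsection{Architecture and dynamics of binary units}

Each site $x\in\Z^d$, $d\ge1$, carries a unit $S_x\in\{0,1\}$. It receives connections from the units $x+j$, where $j$ ranges over a finite set $\N\subset\Z^d\setminus\{0\}$. In continuous time, the unit switches from $0$ to $1$ at rate $\omega_+$ and from $1$ to $0$ at rate $\omega_-$. Both rates are functions of $(S_{x+j})_{j\in\N}$, the same for all $x$. Let $\eta(t)$ be the difference between the mean values of $S_0(t)$ when the network starts with all units active and with all units inactive. We make three assumptions.
\begin{itemize}
\item[(E)] \emph{Excitation with noise.} Both rates are strictly positive. In each argument, $\omega_+$ is nondecreasing and $\omega_-$ is nonincreasing.
\item[(C)] \emph{Connectedness.} Every $j\in\N$ affects at least one of the two rates, and $\N$ generates the group $\Z^d$.
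\item[(S)] \emph{Stability.} $\eta(t)=O(e^{-ct})$ for some $c>0$.
\end{itemize}
In the language of interacting particle systems, (E) and (S) describe an exponentially ergodic attractive spin system with positive rates \cite{Liggett}. The constant $c$ may be arbitrarily small. We call the network \emph{symmetric} if its rates are invariant under the reflection $j\mapsto-j$.

The nonlinear model of Ref.~\cite{Shi} has $\N=\{j:0<|j|_\infty\le R\}$ and
\begin{equation}
 \omega_+=\alpha_1+\beta_1'\mathcal F,\qquad \omega_-=\alpha_2-\beta_2'\mathcal F,\qquad
 \mathcal F=1-\exp\Big(-I-\frac{\theta}{|\N|}\sum_{j\in\N}S_{x+j}\Big). \label{model}
\end{equation}
Here $R\ge1$, $\alpha_1,\beta_1',\beta_2',\theta>0$, $\alpha_2\ge\beta_2'$, and $I\ge0$ is the external input. This model satisfies (E) and (C), and we examine (S) in Sec.~VI. Another example is the heat-bath dynamics of the ferromagnetic Ising model, which has a logistic activation function. It satisfies (S) at every temperature above the critical one \cite{MO,LS}.

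\subsection{Correlation functions}

Under (E) and (S) there is a unique stationary distribution $\mu$, and local expectations converge to it uniformly in the initial state. For the stationary network and $t\ge0$, define
\[
 C(x,t)=\Cov\big(S_x(0),S_0(t)\big),\qquad
 \tilde C(k,t)=\sum_{x\in\Z^d}e^{ik\cdot x}C(x,t),\quad k\in[-\pi,\pi]^d .
\]
Negative lags are covered by $C(x,-t)=C(-x,t)$. Below, $c$ denotes a positive constant whose value may change, and $\lesssim$ and $\asymp$ denote bounds up to constant factors. All constants may depend on the network.

\section{Spatiotemporal structure of correlations}

\subsection{Timescales of Fourier modes}

The first theorem gives an exact meaning to the timescale of a mode in a nonlinear network.

\begin{theorem}\label{t:modes}
Assume {\rm(E)}, {\rm(C)} and {\rm(S)}. There are a real-analytic function $\Lambda:\R^d\to\R$, with $\Lambda(0)<0$ and everywhere positive definite Hessian, and constants $k_0,c>0$ such that, uniformly in $k$ as $t\to\infty$,
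\[
 \tilde C(k,t)=\begin{cases}
 B(k)\,e^{t\Lambda(ik)}\,[1+O(e^{-ct})], & |k|\le k_0,\\[2pt]
 O\big(e^{(\Lambda(0)-c)t}\big), & |k|>k_0 .
 \end{cases}
\]
Here $\Lambda(ik)$ is defined by analytic continuation, and $B$ is continuous and nonzero.
\end{theorem}

We write $1/\tau(k)=-\Lambda(ik)$ and $\tg=\tau(0)$. In an asymmetric network $\tau(k)$ may be complex, which describes a traveling mode. The timescales at small $k$ determine the Taylor series of $\Lambda$ at the origin, and hence $\Lambda$ on all of $\R^d$. In particular, $\Lambda$ is even for a symmetric network.

\subsection{Correlations in position space}

Define
\begin{equation}
 \Psi(q)=\Lambda(q)+\Lambda(-q),\qquad \W=\{q\in\R^d:\Psi(q)\le0\},\qquad
 \gamma(x,t)=\max_{q\in\W}\,[\,q\cdot x-t\Lambda(q)\,]. \label{gamma}
\end{equation}
The function $\Psi$ is even and strictly convex, with $\Psi(0)<0$. Thus $\W$ is a compact, strictly convex neighborhood of $0$, and $\nabla\Psi$ vanishes only at $0$. For $(x,t)\ne(0,0)$ the maximizer $q=q(x,t)$ is unique. It is characterized by the existence of a multiplier $s_*\ge0$, also unique, such that
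\begin{equation}
 x=t\nabla\Lambda(q)+s_*\nabla\Psi(q),\qquad s_*\Psi(q)=0 . \label{kkt}
\end{equation}
Put
\[
 M=t\nabla^2\Lambda(q)+s_*\nabla^2\Psi(q),\qquad \kappa=\nabla\Psi(q)\cdot M^{-1}\nabla\Psi(q).
\]
All these quantities are determined by $(x,t)$ and $\Lambda$.

\begin{theorem}\label{t:main}
Assume {\rm(E)}, {\rm(C)} and {\rm(S)}. There is a continuous function $A:\W\to(0,\infty)$ such that
\begin{equation}
 C(x,t)=[1+o(1)]\,\frac{A(q)\,e^{-\gamma(x,t)}}{\sqrt{\det(2\pi M)}}
 \int_{-s_*}^\infty e^{\,y\Psi(q)-\kappa y^2/2}\,dy , \label{main}
\end{equation}
uniformly as $|x|+t\to\infty$ with $x\in\Z^d$ and $t\ge0$.
\end{theorem}

Two observations are correlated because the same random event influenced both. The multiplier $s_*$ measures how long before the earlier observation this event typically occurred. If $q$ is interior to $\W$, the event is recent, and the integral is of order one. If $q$ is on the boundary, the integral is of order $(|x|+t)^{1/2}$. Equation~\eqref{main} includes the crossover between these regimes.

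\subsection{Correlation length and distance-dependent timescales}

For a unit vector $e$, let $q_e$ be the point of $\partial\W$ with outer normal $e$. For $x\ne0$ we write $e=x/|x|$.

\begin{corollary}
Assume {\rm(E)}, {\rm(C)} and {\rm(S)}.
\begin{itemize}
\item[\rm(a)] There is a positive continuous function $A_0$ such that, as $|x|\to\infty$,
\begin{equation}
 C(x,0)\sim\frac{A_0(e)}{|x|^{(d-1)/2}}\,e^{-|x|/\xi(e)},\qquad
 \frac1{\xi(e)}=\max\{q\cdot e:\Lambda(q)+\Lambda(-q)\le0\}. \label{oz}
\end{equation}
\item[\rm(b)] Let $q_\circ$ minimize $\Lambda$ on $\W$. For some $A_1>0$, the autocorrelation satisfies $C(0,t)\sim A_1t^{-d/2}e^{t\Lambda(q_\circ)}$ if $q_\circ$ is interior to $\W$, and $C(0,t)\sim A_1t^{-(d-1)/2}e^{t\Lambda(q_\circ)}$ otherwise. For a symmetric network, $q_\circ=0$.
\item[\rm(c)] Let the network be symmetric, and put $v(e)=|\nabla\Lambda(q_e)|$ and $t_*=|x|/v(e)$. As $|x|\to\infty$, the ratio $C(x,t)/C(x,0)$ tends to $1$ if $(t-t_*)/\sqrt{|x|}\to-\infty$, and to $0$ if $(t-t_*)/\sqrt{|x|}\to+\infty$. Moreover,
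\begin{equation}
 \overline\tau(x):=\frac1{C(x,0)}\int_0^\infty C(x,t)\,dt\sim\frac{|x|}{v(e)},\qquad \xi(e)<v(e)\,\tg . \label{taubar}
\end{equation}
\end{itemize}
\end{corollary}

For the linear nearest-neighbor chain of Ref.~\cite{Shi}, $\Lambda(q)=-1/\tau_0+2\beta_1\cosh q$, and Eq.~\eqref{oz} reproduces the correlation length found there. A linear chain with connections from one side only has $\Lambda(q)=-1/\tau_0+\beta_1e^q$, so the second case of (b) does occur.

The average timescale $\overline\tau$ was introduced in Ref.~\cite{Shi}. On a finite two-dimensional torus it was found to rise with distance and then settle near $\tg$. Part (c) shows that on the infinite lattice it grows without bound, although every Fourier mode decays at rate at least $1/\tg$.

\section{Backward dynamics}

\subsection{Activity as a function of the past}

We call a function \emph{local} if it depends on finitely many units, and write $\vartheta_x$ for translation, so that $\vartheta_xS_0=S_x$. The dynamics can be generated by a finite list of nondecreasing Boolean functions $\phi$ of $(S_j)_{j\in\N\cup\{0\}}$. Each site $x$ receives independent Poisson \emph{marks} of type $\phi$ at rate $r_\phi>0$. At such a mark, $S_x$ is replaced by $\vartheta_x\phi(S)$.

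To obtain such a list, write each of $\omega_\pm$ as a positive combination of the indicators of its upper level sets. Then use the functions $S_0\vee\mathbf 1\{\omega_+\ge a\}$ and $S_0\wedge\mathbf 1\{\omega_-<a\}$, with the coefficients as rates. Since $\omega_\pm>0$, both constant functions occur. The proofs apply to any list that generates the dynamics and contains both constants. Put $r=\sum_\phi r_\phi$.

Let $F$ be a nondecreasing local Boolean function. Given the marks in $[-t,0]$, the value of $F$ at time $0$ is a function $F_t$ of the configuration at time $-t$. The process $(F_t)$ is a Markov chain on the countable set of such functions, absorbed at the constants \cite{Gray}. Write $\Pp_F$ and $\E_F$ for its law and expectation. The semigroup $P_t$ of the network satisfies $P_tF=\E_FF_t$.

Let $H(F)$ be the set of units on which $F$ actually depends, and let $H^x_t=H(F_t)$ for the chain started from $S_x$. With the same marks for all chains,
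\begin{equation}
 H(F_t)\subset\bigcup_{x\in H(F)}H^x_t,\qquad \Pp(H^0_t\ne\emptyset)=\eta(t). \label{union}
\end{equation}
The equality holds because a nondecreasing function is nonconstant exactly when it differs on the all-active and all-inactive configurations.

We call the functions $S_x$ \emph{singletons}. For every $T>0$ and $N$ there is $p(T,N)>0$ such that
\begin{equation}
 \Pp_F(F_T=S_x)\ge p(T,N)\qquad\text{if }|H(F)|\le N\text{ and }x\in H(F). \label{collapse}
\end{equation}
Indeed, some assignment of values to $H(F)\setminus\{x\}$ reduces $F$ to $S_x$. It suffices that each of those sites receives exactly one mark, the appropriate constant, and that $x$ receives none. On this event $S_x$ is also the first singleton visited.

For $q\in\R^d$ define
\[
 Z_q(F)=\sum_{x\in H(F)}e^{q\cdot x},\qquad V_q(F)=|H(F)|\,Z_q(F),\qquad m_q(t)=\E_{S_0}Z_q(F_t).
\]
The following bounds are proved in Appendix~A.

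\begin{lemma}\label{l:mom}
The function $m_q(t)$ is continuous in $q$ and locally bounded in $(q,t)$. Under {\rm(S)}, $m_0(t)\to0$. For each $T$ there is a constant $L_T$, locally uniform in $q$, such that for all $F$ and $0\le t\le T$,
\begin{equation}
 \E_FV_q(F_t)\le m_0(t)\,m_q(t)\,V_q(F)+L_TZ_q(F). \label{second}
\end{equation}
\end{lemma}

By Eq.~\eqref{union}, $\E_FZ_q(F_t)\le m_q(t)Z_q(F)$, so $m_q$ is submultiplicative. We define
\begin{equation}
 \Lambda(q)=\lim_{t\to\infty}\frac1t\log m_q(t)=\inf_{t>0}\frac1t\log m_q(t). \label{fekete}
\end{equation}
The origin receives no mark with probability $e^{-rt}$, so $\Lambda\ge-r$. As a finite limit of convex functions, $\Lambda$ is convex and continuous. Under (S), $\Lambda(0)<0$. We will show that this is the function in Theorem~\ref{t:modes}, so it does not depend on the list of marks. We assume (E), (C) and (S) until the end of Sec.~V.

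\subsection{Returns to a single unit}

Let $\sigma\in[0,\infty]$ be the first time at which $F_t$ is a singleton, and write $F_\sigma=S_Y$ when $\sigma<\infty$. The key estimate says that histories which avoid singletons are exponentially negligible, for every spatial weight $q$.

\begin{lemma}\label{l:gap}
For every compact set of $q$ there is $\epsilon_0>0$ such that, uniformly in $q$, $F$ and $t\ge0$,
\begin{align}
 \E_F[V_q(F_t);\,\sigma>t]&\lesssim e^{(\Lambda(q)-\epsilon_0)t}\,V_q(F), \label{gap1}\\
 \E_F[e^{q\cdot Y};\,t<\sigma\le t+1]&\lesssim e^{(\Lambda(q)-\epsilon_0)t}\,V_q(F). \label{gap2}
\end{align}
\end{lemma}

\begin{proof}
It suffices to find constants that work in a neighborhood of any given point. Write $\Lambda=\Lambda(q)$. For $w>\Lambda$, let
\[
 h_w(F)=\int_0^\infty e^{-wt}\,\E_FZ_q(F_t)\,dt\ \Big/\int_0^\infty e^{-wt}m_q(t)\,dt .
\]
Then $0\le h_w\le Z_q$, $h_w(S_x)=e^{q\cdot x}$, and $\E_Fh_w(F_T)\le e^{wT}h_w(F)$ for every $T$. Let $h=\liminf_{n\to\infty}h_{\Lambda+1/n}$. By Fatou's lemma,
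\begin{equation}
 0\le h\le Z_q\le V_q,\qquad h(S_x)=e^{q\cdot x},\qquad \E_Fh(F_T)\le e^{\Lambda T}h(F). \label{h}
\end{equation}

The product $e^{-\Lambda T}m_q(T)m_0(T)$ has exponential growth rate $\Lambda(0)<0$. By continuity in $q$, we can fix $T$ so that it is at most $1/4$ throughout a neighborhood of the given point. Fix $N$ with $e^{-\Lambda T}L_T\le N/4$ there. Define
\[
 \mathcal Rf(F)=e^{-\Lambda T}\,\E_F[f(F_T);\,F_T\text{ is not a singleton}],\qquad \chi(F)=\mathbf 1\{|H(F)|\le N\}.
\]
Since $NZ_q\le V_q$ where $\chi=0$, Eq.~\eqref{second} gives
\[
 \mathcal RV_q\le\tfrac12V_q+\tfrac N4\chi Z_q .
\]
Equations~\eqref{collapse} and \eqref{h} give
\[
 \mathcal Rh\le h-c\,\chi Z_q,
\]
where $c>0$ is a lower bound for $e^{-\Lambda T}p(T,N)$ on the neighborhood. Put $\lambda=N/(4c)$ and $U=V_q+\lambda h$. The terms containing $\chi$ cancel, and $h\le V_q$ yields
\[
 \mathcal RU\le\tfrac12V_q+\lambda h\le\frac{\lambda+1/2}{\lambda+1}\,U .
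\]
As $V_q\le U\le(1+\lambda)V_q$, iteration proves Eq.~\eqref{gap1} at multiples of $T$. The Markov property and Eq.~\eqref{second} extend it to all $t$.

A singleton reached during $(t,t+1]$ persists until $t+1$ with probability at least $e^{-r}$. The left side of Eq.~\eqref{gap2} is therefore at most
$e^r\,\E_F[Z_q(F_{t+1});\sigma>t]\le e^rm_q(1)\,\E_F[Z_q(F_t);\sigma>t]$,
and Eq.~\eqref{gap1} applies.
\end{proof}

\subsection{An effective linear network with delays}

From now on $z=q+ik$, with $k\in[-\pi,\pi]^d$ and $q$ in an arbitrary closed ball $Q$ centered at $0$. We take $\epsilon_0$ from Lemma~\ref{l:gap} for a larger ball. All estimates are uniform in $z$.

Let $\mathcal M$ contain one representative of each translation class of nonconstant nondecreasing local Boolean functions, with $S_0\in\mathcal M$. Define two vectors indexed by $F\in\mathcal M$:
\[
 \pi_z(t)(F)=\sum_ye^{z\cdot y}\,\Pp_{S_0}(F_t=\vartheta_yF),\qquad
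 \rho_z(t)(F)=\sum_\phi r_\phi\sum_ye^{z\cdot y}\,\Pp_\phi(F_t=\vartheta_yF,\ \sigma>t).
\]
In the norm $\|\pi\|_q=\sum_{F\in\mathcal M}|\pi(F)|Z_q(F)$ we have
\begin{equation}
 \|\pi_z(t)\|_q\le\|\pi_q(t)\|_q=m_q(t),\qquad \|\rho_z(t)\|_q\lesssim e^{(\Lambda(q)-\epsilon_0)t}. \label{norms}
\end{equation}
Let $G_z(t)=\pi_z(t)(S_0)$ be the singleton component. Decomposing a history at the last mark that acts on a singleton gives
\begin{equation}
 \pi_z(t)=G_z(t)\,\mathbf 1_{S_0}+\int_0^tG_z(t-s)\,\rho_z(s)\,ds . \label{last}
\end{equation}

An excursion from one singleton to the next acts as a connection with displacement $y$ and delay $s$. Its weight and transform are
\[
 J(ds,y)=\sum_\phi r_\phi\,\Pp_\phi(\sigma\in ds,\ Y=y),\qquad
 \hat J(z,w)=\sum_y\int_{[0,\infty)}e^{z\cdot y-ws}J(ds,y).
\]
By Eq.~\eqref{gap2}, $\hat J$ is bounded and holomorphic for $\re w>\Lambda(q)-\epsilon_0/2$. The measure $J(\cdot,y)$ has no atom at any $s>0$, since $\sigma$ is then the time of a mark. By (C), every $j\in\N$ lies in some $H(\phi)$. The event used for Eq.~\eqref{collapse} then shows that $J(\cdot,j)\ne0$.

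Decomposing at the first mark and the following singleton gives
\[
 G_z(t)=e^{-rt}+\int_0^te^{-ru}\sum_ye^{z\cdot y}\int_{[0,t-u]}G_z(t-u-s)\,J(ds,y)\,du .
\]
Thus $G_z$ is continuous, and for $\re w>\Lambda(q)$,
\begin{equation}
 \int_0^\infty e^{-wt}G_z(t)\,dt=\frac1{D(z,w)},\qquad D(z,w)=w+r-\hat J(z,w). \label{dyson}
\end{equation}
This is the transfer function of a linear network with delayed excitatory connections $J$. No approximation has been made.

\begin{lemma}\label{l:disp}
We have $r+\Lambda(q)=\hat J(q,\Lambda(q))>0$. The function $\Lambda$ is real-analytic and has positive definite Hessian. If $D(q+ik,w)=0$ and $\re w\ge\Lambda(q)$, then $k=0$ and $w=\Lambda(q)$.
\end{lemma}

\begin{proof}
Equation~\eqref{fekete} gives $m_q(t)\ge e^{t\Lambda(q)}$. Together with Eqs.~\eqref{norms}--\eqref{dyson}, this shows that for real $w>\Lambda(q)$,
\[
 \frac1{w-\Lambda(q)}\le\int_0^\infty e^{-wt}m_q(t)\,dt\lesssim\frac1{D(q,w)} .
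\]
Hence $D(q,\Lambda(q))=0$. At real arguments $\partial_wD\ge1$, so the implicit function theorem shows that the continuous function $\Lambda$ is analytic.

Differentiating $D(q,\Lambda(q))=0$ twice along a unit vector $e$ gives
\[
 (\partial_wD)\,\partial_e^2\Lambda=\sum_y\int(e\cdot y-s\,\partial_e\Lambda)^2\,e^{q\cdot y-s\Lambda(q)}J(ds,y).
\]
Choose $j\in\N$ with $e\cdot j\ne0$. For $y=j$ the integrand vanishes for at most one $s$, and not for $s=0$. The right side is therefore positive.

Finally, if $\re w\ge\Lambda(q)$, then $|\hat J(z,w)|\le r+\Lambda(q)\le|r+w|$. At a zero of $D$ both inequalities are equalities, so $w=\Lambda(q)$. Then $\hat J(z,w)=\hat J(q,w)$, which forces $e^{ik\cdot j}=1$ for all $j\in\N$. By (C), $k=0$.
\end{proof}

Inverting the Laplace transform gives the law of a long history (Appendix~B).

\begin{lemma}\label{l:pi}
There are $k_0,\epsilon,\epsilon',c>0$ with the following properties. For $|k|\le k_0$, the continuation $\Lambda(z)$ is holomorphic, and
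\begin{gather}
 \Lambda(q)-\epsilon\le\re\Lambda(z)\le\Lambda(q)-c|k|^2, \label{quad}\\
 \|\pi_z(t)-e^{t\Lambda(z)}\nu_z\|_q\lesssim e^{(\Lambda(q)-2\epsilon)t}. \label{piasym}
\end{gather}
The vectors $\nu_z$ have bounded norm. For real $z=q$ they are nonnegative, with $\nu_q(S_0)>0$. For $|k|\ge k_0$, $\|\pi_z(t)\|_q\lesssim e^{(\Lambda(q)-\epsilon')t}$.
\end{lemma}

\section{Derivation of the correlation functions}

\subsection{Correlation functions in Fourier space}

Let $c_x(S)\le r$ be the current switching rate of unit $x$, and let $\nabla_xf=f|_{S_x=1}-f|_{S_x=0}$. Put
\[
 \mathcal E(f,g)=\sum_x\mu\big(c_x\,\nabla_xf\,\nabla_xg\big).
\]
The continuous functions with $\sum_x\|\nabla_xf\|_\infty<\infty$ form an algebra. It lies in the domain of the generator $\mathcal L$ and is preserved by $P_t$ (Ref.~\cite{Liggett}, Theorem~I.3.9). On this algebra,
$\mathcal L(fg)=f\mathcal Lg+g\mathcal Lf+\sum_xc_x\nabla_xf\nabla_xg$.
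Stationarity alone therefore gives $\frac d{ds}\mu(P_sf\,P_sg)=-\mathcal E(P_sf,P_sg)$. Take $f=S_x$ and $g=P_tS_0$, integrate over $s$, and use (S):
\begin{equation}
 C(x,t)=\int_0^\infty K_{s,t}(x)\,ds,\qquad K_{s,t}(x)=\mathcal E(P_sS_x,P_{s+t}S_0)\ge0 . \label{cov}
\end{equation}

By bilinearity, $K_{s,t}(x)$ is the average of $\mathcal E$ over two independent backward chains. For nondecreasing Boolean functions, $0\le\mathcal E(F,F')\le r|H(F)\cap H(F')|$. Consequently
\[
 \mathcal B_z(F,F'):=\sum_xe^{z\cdot x}\,\mathcal E(\vartheta_xF,F')\quad\text{satisfies}\quad|\mathcal B_z(F,F')|\le r\,Z_{-q}(F)\,Z_q(F').
\]
It extends to a bilinear form on vectors indexed by $\mathcal M$, bounded by $r\|\cdot\|_{-q}\|\cdot\|_q$. Translation invariance gives
\[
 \hat K_{s,t}(z):=\sum_xe^{z\cdot x}K_{s,t}(x)=\mathcal B_z\big(\pi_{-z}(s),\pi_z(s+t)\big),
\]
and the sum is an entire function of $z$.

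For $|k|\le k_0$ define
\[
 \Phi_{s,t}(z)=t\Lambda(z)+s\Psi(z),\qquad b(z,s)=e^{-s\Lambda(-z)}\,\mathcal B_z\big(\pi_{-z}(s),\nu_z\big).
\]
Lemma~\ref{l:pi} gives $\|\pi_{-z}(s)\|_{-q}\lesssim e^{s\Lambda(-q)}$ for all $k$. Applying the lemma also to the second argument of $\mathcal B_z$, we obtain
\begin{equation}
 \hat K_{s,t}(z)=\begin{cases}
 b(z,s)\,e^{\Phi_{s,t}(z)}+O\big(e^{\Phi_{s,t}(q)-2\epsilon(s+t)}\big), & |k|\le k_0,\\[2pt]
 O\big(e^{\Phi_{s,t}(q)-\epsilon'(s+t)}\big), & |k|\ge k_0 .
 \end{cases} \label{Khat}
\end{equation}
With $b(z,\infty)=\mathcal B_z(\nu_{-z},\nu_z)$, the same lemma gives
\begin{equation}
 b(z,s)=b(z,\infty)+O(e^{-\epsilon s}),\qquad b(q,s)\ge0,\qquad
 b(q,\infty)\ge\nu_{-q}(S_0)\,\nu_q(S_0)\,\mu(c_0)>0 . \label{b}
\end{equation}
By Eqs.~\eqref{quad} and \eqref{Khat}, $b(\cdot,s)$ is the uniform limit of $e^{-\Phi_{s,t}}\hat K_{s,t}$ as $t\to\infty$. It is thus holomorphic in the interior of its domain, and bounded uniformly in $s$. By Cauchy's estimate it is locally Lipschitz in $z$, uniformly in $s\in[0,\infty]$.

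\begin{proof}[Proof of Theorem~\ref{t:modes}]
The properties of $\Lambda$ follow from Eq.~\eqref{fekete} and Lemmas~\ref{l:mom} and \ref{l:disp}. Take $q=0$ in Eq.~\eqref{Khat} and integrate over $s$, using $\Psi(0)<0$. For $|k|\ge k_0$ this gives the claimed bound. For $|k|\le k_0$ it gives
\[
 \tilde C(k,t)=B(k)\,e^{t\Lambda(ik)}+O\big(e^{(\Lambda(0)-2\epsilon)t}\big),\qquad B(k)=\int_0^\infty b(ik,s)\,e^{s\Psi(ik)}ds .
\]
The function $B$ is bounded and continuous near $0$, and $B(0)>0$ by Eq.~\eqref{b}. Decrease $k_0$ so that $B$ stays away from zero. The lower bound in Eq.~\eqref{quad} makes the error relative, and the upper bound controls the modes that were discarded.
\end{proof}

\subsection{Correlation functions in position space}

Choose $Q$ so that its interior contains a compact neighborhood $\W'$ of $\W$. Write $m=s+t$, $M_{s,t}=\nabla^2\Phi_{s,t}(q)$ and $\zeta=x-\nabla\Phi_{s,t}(q)$. The eigenvalues of $M_{s,t}$ are of order $m$. We claim that, uniformly in $q\in\W'$, $x\in\Z^d$ and $s,t\ge0$,
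\begin{align}
 e^{q\cdot x-\Phi_{s,t}(q)}K_{s,t}(x)&\lesssim(1+m)^{-d/2}, \label{upper}\\
 e^{q\cdot x-\Phi_{s,t}(q)}K_{s,t}(x)&=b(q,s)\,\frac{\exp(-\frac12\zeta\cdot M_{s,t}^{-1}\zeta)}{\sqrt{\det(2\pi M_{s,t})}}+o(m^{-d/2})\qquad(m\to\infty). \label{llt}
\end{align}
The left side equals $(2\pi)^{-d}\int e^{-ik\cdot x-\Phi_{s,t}(q)}\hat K_{s,t}(q+ik)\,dk$. The error terms in Eq.~\eqref{Khat} contribute $O(e^{-cm})$. By Eq.~\eqref{quad}, the remaining integrand is $O(e^{-cm|k|^2})$, which proves Eq.~\eqref{upper}. Moreover, $b(q+ik,s)=b(q,s)+O(|k|)$ and
\[
 \Phi_{s,t}(q+ik)-\Phi_{s,t}(q)=ik\cdot\nabla\Phi_{s,t}(q)-\tfrac12k\cdot M_{s,t}k+O(m|k|^3).
\]
Rescale $k$ by $\sqrt m$. The difference between the integrand and its Gaussian approximation tends to zero uniformly on bounded sets and has a Gaussian majorant. This proves Eq.~\eqref{llt}.

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $q=q(x,t)$, $g=\nabla\Psi(q)$, $n=t+s_*$ and $\gamma=\gamma(x,t)$. Since $|\nabla\Psi|$ is bounded below on $\partial\W$, Eq.~\eqref{kkt} gives $n\asymp|x|+t$. In Eq.~\eqref{cov} substitute $s=s_*+y$, where $y\ge-s_*$. By Eq.~\eqref{kkt},
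\[
 m=n+y,\qquad \zeta=-yg,\qquad \Phi_{s,t}(q)-q\cdot x=-\gamma+y\Psi(q),\qquad y\Psi(q)=-|y|\,|\Psi(q)| .
\]
Define
\[
 \ell=\Big(|\Psi(q)|+\frac{|g|^2}{\sqrt n}\Big)^{-1},\qquad f(y)=e^{\,y\Psi(q)-\kappa y^2/2},\qquad \Theta=\int_{-s_*}^\infty f(y)\,dy .
\]
The quantity $|\Psi|+|\nabla\Psi|^2$ is bounded above and away from zero on $\W$, so $1\lesssim\ell\lesssim\sqrt n$. Also $\kappa\asymp|g|^2/n$. Hence $f\ge c$ on $[0,\ell]$. Using $y^2/n\ge|y|/\sqrt n-1$, we also have $f(y)\lesssim e^{-c|y|/\ell}$ for $y\ge-s_*$. It follows that $\Theta\asymp\ell$.

We first restrict the integral to $|y|$ of order $\ell$. Let $q'=q-\operatorname{sgn}(y)\,g/\sqrt n$, which lies in $\W'$ for large $n$. Taylor's formula gives, for large $n$,
\[
 \Phi_{s,t}(q')-q'\cdot x\le-\gamma-|y|\,|\Psi(q)|-\frac{|y|\,|g|^2}{\sqrt n}+O\Big(\frac{(n+|y|)\,|g|^2}n\Big)\le-\gamma-\frac{|y|}{2\ell}+O(1).
\]
Equation~\eqref{upper}, applied at $q'$, yields
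\[
 e^\gamma K_{s,t}(x)\lesssim(1+n+y)^{-d/2}\,e^{-|y|/(2\ell)} .
\]
The range $y<-n/2$ contributes $O(ne^{-c\sqrt n})$ to $e^\gamma C(x,t)$. For any $L$, the rest of the range $|y|>L\ell$ contributes $O(n^{-d/2}\ell\,e^{-L/2})$.

For fixed $L$ and $|y|\le L\ell$ we have $M_{s,t}=M+O(L\sqrt n)$. Equation~\eqref{llt} then gives, uniformly in such $y$,
\[
 e^\gamma K_{s,t}(x)=\frac{b(q,s_*+y)f(y)+o(1)}{\sqrt{\det(2\pi M)}} .
\]
Letting first $n$ and then $L$ tend to infinity, we obtain
\begin{equation}
 C(x,t)=\frac{e^{-\gamma}\,\Theta}{\sqrt{\det(2\pi M)}}\,[\,\bar b+o(1)\,],\qquad
 \bar b=\frac1\Theta\int_{-s_*}^\infty b(q,s_*+y)f(y)\,dy . \label{bbar}
\end{equation}

It remains to identify $\bar b$. For $q\in\W$ define
\[
 A(q)=b(q,\infty)+|\Psi(q)|\int_0^\infty[\,b(q,s)-b(q,\infty)\,]\,e^{s\Psi(q)}ds .
\]
This function is continuous by Eq.~\eqref{b} and dominated convergence. It equals $b(q,\infty)$ on $\partial\W$ and $|\Psi(q)|\int_0^\infty b(q,s)e^{s\Psi(q)}ds$ in the interior, so it is positive.

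To show that $\bar b-A(q)\to0$ uniformly, it suffices by compactness to consider sequences with $n\to\infty$ and $q\to q_\infty$. If $\Psi(q_\infty)<0$, then eventually $s_*=0$. Since $\kappa\to0$, dominated convergence gives $\bar b\to A(q_\infty)$. If $\Psi(q_\infty)=0$, then $\Theta\asymp\ell\to\infty$. Since $f\le1$, Eq.~\eqref{b} gives $\bar b=b(q,\infty)+O(1/\Theta)\to A(q_\infty)$. As $A$ is bounded away from zero, Eq.~\eqref{bbar} proves the theorem.
\end{proof}

\subsection{Equal-time, auto- and cross-correlations}

\begin{proof}[Proof of the Corollary]
(a) At $t=0$ we have $q=q_e$, $s_*=|x|/|\nabla\Psi(q_e)|$ and $\gamma=|x|/\xi(e)$. The matrix $M/|x|$ and the number $\kappa|x|$ are positive and depend continuously on $e$ alone. Since $s_*\sqrt\kappa\to\infty$, the integral in Eq.~\eqref{main} is asymptotic to $\sqrt{2\pi/\kappa}$. This gives Eq.~\eqref{oz}.

(b) At $x=0$ we have $q=q_\circ$, and $s_*/t$, $M/t$ and $\kappa t$ do not depend on $t$. If $q_\circ$ is interior, the integral tends to $1/|\Psi(q_\circ)|$. Otherwise $\kappa>0$, and the integral is asymptotic to $\sqrt{2\pi/\kappa}$ if $s_*>0$ and to half of this if $s_*=0$. An even strictly convex function has its minimum at $0$.

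(c) Here $\Psi=2\Lambda$, $\Lambda(q_e)=0$ and $x=t_*\nabla\Lambda(q_e)$. For $0\le t\le t_*$, Eq.~\eqref{kkt} is solved by $q=q_e$ and $s_*=(t_*-t)/2$. The quantities $\gamma$, $M$ and $\kappa\asymp1/|x|$ do not depend on $t$ in this range. Theorem~\ref{t:main} thus gives, uniformly for $t\le t_*$,
\[
 \frac{C(x,t)}{C(x,0)}=\frac{1+o(1)}{\sqrt{2\pi}}\int_{-\infty}^{(t_*-t)\sqrt\kappa/2}e^{-u^2/2}du .
\]
For $t>t_*$, take $q'=q_e-\nabla\Lambda(q_e)/\sqrt{t_*}$. Taylor's formula gives, for large $|x|$,
\[
 \Phi_{s,t}(q')-q'\cdot x=(t+2s)\Lambda(q')-q'\cdot x\le-\frac{|x|}{\xi(e)}-c\,\frac{t+2s-t_*}{\sqrt{t_*}}+O(1).
\]
Integrating Eq.~\eqref{upper} over $s$ and using (a), we obtain $C(x,t)/C(x,0)\lesssim e^{-c(t-t_*)/\sqrt{t_*}}$. These two estimates give both limits and $\overline\tau(x)\sim t_*$. Finally, strict convexity gives
$-1/\tg=\Lambda(0)>-q_e\cdot\nabla\Lambda(q_e)=-v(e)/\xi(e)$.
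\end{proof}

\section{Influence of external input on timescales and correlation length}

The mean-field analysis in Ref.~\cite{Shi} predicts that the effect of input depends on the sign of $\beta_1'-\beta_2'$, and that input shortens the global timescale when this difference is positive. We prove that prediction for the stochastic network itself and extend it to space.

\begin{theorem}\label{t:input}
Consider the network \eqref{model}, in any dimension and with any radius $R$.
\begin{itemize}
\item[\rm(a)] If $\beta_1'\ge\beta_2'$, then {\rm(S)} holds for all admissible values of the other parameters. For every $(x,t)\ne(0,0)$, the decay exponent $\gamma(x,t)$ is a strictly increasing, concave function of $I\ge0$. In particular, so are $1/\tg$ and $1/\xi(e)$.
\item[\rm(b)] If $\beta_1'<\beta_2'$ and $0\le I<I'$, then for all sufficiently small $\theta$ the network is stable at both inputs, and $\tg$ is strictly larger at $I'$.
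\end{itemize}
\end{theorem}

\begin{proof}
(a) We use a different list of marks. The constant $1$ has rate $\alpha_1$, and the constant $0$ has rate $\alpha_2-\beta_2'$. In addition, \emph{synaptic} marks arrive at rate $\beta_1'$. With probability $1-e^{-I}$, a synaptic mark applies the constant $1$. Otherwise it draws a set $X\subset\N$ that contains each element independently with probability $1-e^{-\theta/|\N|}$. It then applies $\bigvee_{j\in X}S_j$ with probability $\beta_2'/\beta_1'$, and $S_0\vee\bigvee_{j\in X}S_j$ with the remaining probability.

The resulting rates are $\omega_+=\alpha_1+\beta_1'\mathcal F$ and $\omega_-=\alpha_2-\beta_2'+\beta_2'(1-\mathcal F)$, as required. The empty set $X$ supplies the constant $0$ even when $\alpha_2=\beta_2'$. The total rate $r$ does not depend on $I$.

Starting from a singleton, every nonconstant $F_t$ is the disjunction of the units in $H(F_t)$. It becomes constant as soon as one of them is set to $1$. Thus $\eta(t)\le e^{-\alpha_1t}$, which proves (S).

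Run the chain with $I=0$, and let $N_t$ count the synaptic marks that hit its current set $H$ up to time $t$. With input $I$, each of these marks independently absorbs the chain with probability $1-e^{-I}$, and nothing else changes. Hence
\[
 m_q(t;I)=\E^{I=0}_{S_0}\sum_{x\in H(F_t)}e^{q\cdot x-IN_t}.
\]
By H\"older's inequality, $\Lambda(q;I)$ is jointly convex in $(q,I)$. It is also nonincreasing in $I$. Every excursion counted in $J$ begins with a synaptic mark, so $J_{I'}\le e^{-(I'-I)}J_I$ for $I'>I$. The equation $r+\Lambda=\hat J(q,\Lambda)>0$ therefore cannot have the same solution at both inputs. Thus $\Lambda(q;I)$ is strictly decreasing in $I$.

It follows that $\W_I$ lies in the interior of $\W_{I'}$. By Eq.~\eqref{gamma}, $\gamma(x,t)$ is strictly increasing in $I$. It is concave because it is the maximum over $q$ of a jointly concave function on the convex set $\{(q,I):\Psi(q;I)\le0\}$. The network is symmetric, so $\gamma(0,1)=1/\tg$, and $\gamma(e,0)=1/\xi(e)$.

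(b) Use the level-set marks of Sec.~IV, for which $r=\max\omega_++\max\omega_-$. Their nonconstant functions have total rate $r'\le(\beta_1'+\beta_2')\theta$. A mark at a site of $H(F_t)$ replaces that site by at most $|\N|+1$ sites, and by none if the mark is constant. Therefore
\[
 e^{-rt}\le m_0(t)\le e^{[-r+(|\N|+1)r']t}.
\]
As $\theta\to0$, this gives $-\Lambda(0)\to\alpha_1+\alpha_2+(\beta_1'-\beta_2')(1-e^{-I})$. The limit is positive and strictly decreasing in $I$. Since $\eta(t)\le m_0(t)$, both claims follow.
\end{proof}

\section{Discussion}

In a stable excitatory lattice network, the link between spatial and temporal correlations does not depend on linearization. A nonlinear network has an exact effective connectivity $J$ with delays, and the resulting function $\Lambda$ governs the slow Fourier modes, the correlation length and the growth of timescales with distance. Given $\Lambda$, the remaining details of the network enter the long-range correlations only through the amplitude $A$.

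For symmetric networks in this class, the results give predictions that need no fitted circuit model. A distant cross-correlation stays flat for a time proportional to distance and then falls over a window of order at most the square root of distance. The associated speed exceeds $\xi/\tg$. The autocorrelation carries a factor $t^{-d/2}$, so it is not a finite sum of exponentials. These predictions may be easier to test than Eq.~\eqref{law}, since analytic continuation is sensitive to measurement noise.

Neither excitation nor stability can simply be dropped. If $\omega_+=\omega_-=1+a\sum_{j\in\N}S_{x+j}$ with small $a>0$, the network forgets its initial state exponentially fast but violates (E). Its steady state consists of independent fair bits, so $C(x,0)=0$ for $x\ne0$. The two-dimensional Ising model below its critical temperature satisfies (E) but not (S). In either ordered phase, its truncated correlations along an axis have the prefactor $|x|^{-2}$ in place of $|x|^{-1/2}$ \cite{Wu}.

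Our estimates concern the infinite lattice, and their constants are not uniform as the network approaches instability. We have not determined the stable region of the model \eqref{model} when $\beta_1'<\beta_2'$. Networks with inhibition, where backward histories contribute with both signs, and networks with random spatial connectivity require further ideas.

\appendix

\section{Moment bounds for the backward dynamics}

We prove Lemma~\ref{l:mom}. Define a growing set $\Gamma^x_t$ as follows. Start from $\{x\}$, go backward in time, and add $y+\N$ whenever a site $y$ of the current set has a mark. Then $H^x_t\subset\Gamma^x_t$. Every site of $\Gamma^0_t$ is the endpoint of a path with steps in $\N$ taken at successive marks. The expected number of such paths with $l$ steps is $(|\N|rt)^l/l!$. With $R_0=\max_{j\in\N}|j|$, we obtain for every $a\ge0$
\begin{equation}
 \E\sum_{y\in\Gamma^0_t}e^{a|y|}\le\exp\big(|\N|\,rt\,e^{aR_0}\big). \label{speed}
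\end{equation}
Thus the backward chain does not explode, and the radius of $\Gamma^0_t$ has all exponential moments. Continuity and local boundedness of $m_q(t)$ follow.

Split $H^0_t$ at distance $ut$ from the origin. Equations~\eqref{union} and \eqref{speed} give
\[
 m_0(t)\le(2ut+1)^d\,\eta(t)+\exp\big(-ut+|\N|\,rt\,e^{R_0}\big).
\]
For large $u$ this tends to zero under (S). This use of a finite propagation speed follows Ref.~\cite{Holley}.

For Eq.~\eqref{second}, let $X_x=\sum_{u\in H^x_t}e^{q\cdot u}$ and $Y_y=|H^y_t|$. By Eq.~\eqref{union}, $V_q(F_t)\le\sum_{x,y\in H(F)}X_xY_y$. The event $\{\Gamma^x_t=\Gamma\}$, and the set $H^x_t$ on that event, are determined by the marks at the sites of $\Gamma$. Marks on disjoint sets are independent, so
\[
 \E[X_xY_y;\,\Gamma^x_t\cap\Gamma^y_t=\emptyset]
 =\sum_{\Gamma\cap\Gamma'=\emptyset}\E[X_x;\Gamma^x_t=\Gamma]\;\E[Y_y;\Gamma^y_t=\Gamma']
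 \le e^{q\cdot x}m_q(t)\,m_0(t).
\]
If the two sets meet, one of them has radius at least $|x-y|/2$. H\"older's inequality and Eq.~\eqref{speed} give, uniformly for $t\le T$ and bounded $q$,
\[
 \E[X_xY_y;\,\Gamma^x_t\cap\Gamma^y_t\ne\emptyset]
 \le\|X_x\|_4\,\|Y_y\|_4\,\Pp(\Gamma^x_t\cap\Gamma^y_t\ne\emptyset)^{1/2}\lesssim e^{q\cdot x}e^{-|x-y|}.
\]
Summing both bounds over $x,y\in H(F)$ proves Eq.~\eqref{second}.

\section{Inversion of the Laplace transform}

We prove Lemma~\ref{l:pi}. Let $\epsilon_1=\min\{\epsilon_0/4,\ \min_Q(r+\Lambda)/2\}$, which is positive by Lemma~\ref{l:disp}. On the half-plane $\re w\ge\Lambda(q)-\epsilon_1$ the function $\hat J$ is uniformly bounded. The zeros of $D$ there lie in a fixed bounded set, and $|D|\ge|w|/2$ for large $|w|$.

By the implicit function theorem and compactness of $Q$, there is a fixed distance with the following property. For $q\in Q$ and small $|k|$, the function $D(z,\cdot)$ has exactly one zero within that distance of $\Lambda(q)$. This zero is simple and is the holomorphic continuation $\Lambda(z)$. By the last statement of Lemma~\ref{l:disp} and compactness, we can choose $0<\epsilon\le\epsilon_1/2$ so that every zero with $\re w\ge\Lambda(q)-2\epsilon$ is of this form.

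Taylor's formula gives $\re\Lambda(q+ik)=\Lambda(q)-\frac12k\cdot\nabla^2\Lambda(q)k+O(|k|^3)$. We can therefore choose $k_0$ so that Eq.~\eqref{quad} holds. For $|k|\le k_0$, the half-plane $\re w\ge\Lambda(q)-2\epsilon$ then contains the single zero $\Lambda(z)$, and its boundary contains none. For $|k|\ge k_0$, Lemma~\ref{l:disp} and compactness give $0<\epsilon'\le\epsilon$ such that the half-plane $\re w\ge\Lambda(q)-\epsilon'$ contains no zero. On these boundary lines, $|D|\ge c(1+|w|)$ uniformly.

By Eq.~\eqref{dyson}, the continuous function $G_z(t)-e^{-rt}$ has Laplace transform $\hat J/[(w+r)D]$, which is $O(|w|^{-2})$. The inversion integral converges absolutely, and we may move its contour to the relevant boundary line. For $|k|\le k_0$ we cross one pole, at which $\hat J=w+r$. With $a(z)=1/\partial_wD(z,\Lambda(z))$, this gives
\[
 G_z(t)=\begin{cases}
 a(z)\,e^{t\Lambda(z)}+O\big(e^{(\Lambda(q)-2\epsilon)t}\big), & |k|\le k_0,\\[2pt]
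 O\big(e^{(\Lambda(q)-\epsilon')t}\big), & |k|\ge k_0 .
 \end{cases}
\]
The term $e^{-rt}$ is absorbed in the errors by the choice of $\epsilon_1$. The function $a$ is bounded, and $a(q)>0$.

Insert these estimates into Eq.~\eqref{last}. Since $\|\rho_z(s)\|_q\lesssim e^{(\Lambda(q)-\epsilon_0)s}$ and $\epsilon_0\ge8\epsilon$, the convolution preserves both error bounds. For $|k|\le k_0$ we obtain Eq.~\eqref{piasym} with
\[
 \nu_z=a(z)\Big[\mathbf 1_{S_0}+\int_0^\infty e^{-s\Lambda(z)}\rho_z(s)\,ds\Big].
\]
Extending the integral from $t$ to infinity costs $O(e^{(\Lambda(q)+\epsilon-\epsilon_0)t})$, which is within the error. The vector $\nu_z$ has bounded norm. For real $z=q$ it is nonnegative, and $\nu_q(S_0)=a(q)>0$.

\begin{thebibliography}{99}

\bibitem{SmithKohn} M. A. Smith and A. Kohn, Spatial and temporal scales of neuronal correlation in primary visual cortex, J. Neurosci. 28, 12591 (2008).

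\bibitem{Murray} J. D. Murray et al., A hierarchy of intrinsic timescales across primate cortex, Nat. Neurosci. 17, 1661 (2014).

\bibitem{Zeraati2023} R. Zeraati et al., Intrinsic timescales in the visual cortex change with selective attention and reflect spatial connectivity, Nat. Commun. 14, 1858 (2023).

\bibitem{Shi} Y.-L. Shi, R. Zeraati, A. Levina, and T. A. Engel, Spatial and temporal correlations in neural networks with structured connectivity, arXiv:2207.07930 (2022).

\bibitem{Granovsky} B. L. Granovsky and N. Madras, The noisy voter model, Stochastic Process. Appl. 55, 23 (1995).

\bibitem{Review} R. Zeraati, A. Levina, J. H. Macke, and R. Gao, Neural timescales from a computational perspective, arXiv:2409.02684.

\bibitem{CIV} M. Campanino, D. Ioffe, and Y. Velenik, Ornstein--Zernike theory for finite range Ising models above $T_c$, Probab. Theory Relat. Fields 125, 305 (2003).

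\bibitem{Ott} S. Ott, Sharp asymptotics for the truncated two-point function of the Ising model with a positive field, Commun. Math. Phys. 374, 1361 (2020).

\bibitem{CIV2} M. Campanino, D. Ioffe, and Y. Velenik, Fluctuation theory of connectivities for subcritical random cluster models, Ann. Probab. 36, 1287 (2008).

\bibitem{MalyshevMinlos} V. A. Malyshev and R. A. Minlos, \emph{Linear Infinite-Particle Operators} (American Mathematical Society, 1995).

\bibitem{Minlos} R. A. Minlos, Invariant subspaces of the stochastic Ising high temperature dynamics, Markov Process. Relat. Fields 2, 263 (1996).

\bibitem{Holley} R. Holley, Possible rates of convergence in finite range, attractive spin systems, Contemp. Math. 41, 215 (1985).

\bibitem{MO} F. Martinelli and E. Olivieri, Approach to equilibrium of Glauber dynamics in the one phase region. I. The attractive case, Commun. Math. Phys. 161, 447 (1994).

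\bibitem{Crawford} N. Crawford and W. De Roeck, Stability of the uniqueness regime for ferromagnetic Glauber dynamics under non-reversible perturbations, Ann. Henri Poincar\'e 19, 2651 (2018).

\bibitem{FKM} P. A. Ferrari, H. Kesten, and S. Mart\'inez, $R$-positivity, quasi-stationary distributions and ratio limit theorems for a class of probabilistic automata, Ann. Appl. Probab. 6, 577 (1996).

\bibitem{SturmSwart} A. Sturm and J. M. Swart, Subcritical contact processes seen from a typical infected site, Electron. J. Probab. 19, no.~53 (2014).

\bibitem{Andjel} E. Andjel, F. Ezanno, P. Groisman, and L. T. Rolla, Subcritical contact process seen from the edge: convergence to quasi-equilibrium, Electron. J. Probab. 20, no.~32 (2015).

\bibitem{Gray} L. Gray, Duality for general attractive spin systems with applications in one dimension, Ann. Probab. 14, 371 (1986).

\bibitem{LS} E. Lubetzky and A. Sly, Information percolation and cutoff for the stochastic Ising model, J. Amer. Math. Soc. 29, 729 (2016).

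\bibitem{MeynTweedie} S. P. Meyn and R. L. Tweedie, \emph{Markov Chains and Stochastic Stability} (Springer, 1993).

\bibitem{NeyNummelin} P. Ney and E. Nummelin, Markov additive processes I. Eigenvalue properties and limit theorems, Ann. Probab. 15, 561 (1987).

\bibitem{Liggett} T. M. Liggett, \emph{Interacting Particle Systems} (Springer, 1985).

\bibitem{Wu} T. T. Wu, Theory of Toeplitz determinants and the spin correlations of the two-dimensional Ising model. I, Phys. Rev. 149, 380 (1966).

\end{thebibliography}
\end{document}
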